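\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\cQ{\mathcal{Q}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}

\title{The Optimal R\'enyi Privacy Cost of Many Queries\\ and a Per-Instance Moments Accountant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least R\'enyi differential privacy budget with which any mechanism can answer $k$ adaptive queries on $n$ records. For every task with finite alphabets and a continuous loss, the budget is $(C^2+o(1))\,k/(2n^2)$ as $n,k\to\infty$. Here $C^2$ is the value of an optimization problem about a single query, expressed through the ternary $\chi^2$-divergence of \citet{wbk}. The optimum is attained by stratified subsampling and an accountant that publishes noisy per-instance privacy losses. For decision problems, $C$ is given by a convexified Fisher--Rao distance, and composing the best single-query mechanism can be strictly suboptimal.
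\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} limits how much one record can affect the output of a computation. Most private algorithms access their data many times, and their guarantees are obtained by adding up the losses of the separate accesses. R\'enyi differential privacy (RDP) \citep{mironov} and the moments accountant \citep{abadi} are standard tools for this purpose.

\citet{wbk} extended this accounting to arbitrary subsampled mechanisms. The resulting recipe for answering $k$ queries is to design a mechanism for $m$ records, run it on a fresh subsample for each query, and compose. Their analysis rests on a \emph{ternary} divergence, whose $\chi^2$ version shrinks by $(m/n)^2$ under subsampling. The recipe therefore spends a budget proportional to $k/n^2$, and they stress that the constant of proportionality is what a user needs to know.

Later work has made the accounting of a \emph{given} sequence of mechanisms very precise. That leaves open the question which the accounting is meant to serve: given the task and the required accuracy, what is the smallest budget that \emph{any} mechanism can achieve? An optimal mechanism need not add noise, treat the queries separately, or use all records equally. For counting queries, fingerprinting codes give the order of magnitude \citep{buv,su}. For a general task we know of no earlier characterization, even up to a constant factor.

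We answer this question, including the leading constant. The results are as follows.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item We define the \emph{ternary complexity} $C$ of a task and prove that the optimal budget is $(C^2+o(1))k/(2n^2)$ (Theorem~\ref{thm:main}). No relation between $n$ and $k$ is required. For small $\delta$, the same quantity determines the sample complexity under $(\epsilon,\delta)$-DP within a factor of $2$ (Corollary~\ref{cor:approx}).
\item The lower bound assumes only that the output has small mutual information with each record, and it applies to queries known in advance. The upper bound holds for adaptive queries and all R\'enyi orders $o(n)$. Thus neither adaptivity nor the stronger privacy notion costs anything to first order.
\item We construct an accountant that turns smooth \emph{per-instance} privacy losses, which depend on the whole dataset, into a worst-case guarantee with arbitrarily small overhead (Proposition~\ref{prop:acct}).
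\item We evaluate $C$ for decision problems (Theorem~\ref{thm:decision}). For example, to decide with error probability $\beta$ whether a proportion is at most $(1-\tau)/2$ or at least $(1+\tau)/2$,
\[
C=\frac{\arcsin(1-2\beta)}{\arcsin\tau}.
\]
Independent runs of any single-query mechanism need a budget that is larger by at least the factor $(\arcsin(\tau)/\tau)^2$, which approaches $\pi^2/4$ as $\tau\to1$.
\end{enumerate}

These results have the form of a coding theorem. They identify the limit against which mechanisms and accountants can be measured. The error terms depend on the task, and we make no claim that the construction is competitive at practical values of $n$ and $k$.

\section{Background and Related Work}

This section fixes the model and describes the earlier work that we use.

\textbf{Tasks and Queries.} A \emph{task} consists of a finite set of values $\cV$, a finite set of answers $\cY$, and a loss $\ell:\Delta(\cV)\times\cY\to[0,1]$, where $\Delta(\cdot)$ denotes the probability simplex. Unless stated otherwise, $\ell$ is continuous. We write $\beta_0:=\max_P\min_y\ell(P,y)$ for the loss attainable without privacy.

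Records belong to a finite universe $\cX$. A query is a map $f:\cX\to\cV$, and $P_f(X)\in\Delta(\cV)$ is the histogram of its values on $X\in\cX^n$. A mechanism receives adaptively chosen queries $f_1,\dots,f_k$ and returns answers $y_1,\dots,y_k$. It is \emph{$\beta$-accurate} if $\E\,\ell(P_{f_j}(X),y_j)\le\beta$ for every $X\in\cX^n$, every analyst and every $j$. Counting, thresholding, selection, hypothesis testing and risk minimization over a finite class all fit this model, with numerical answers placed on a grid.

\textbf{R\'enyi Differential Privacy.} Mechanisms must also accept datasets in which some records are blank. Two datasets are \emph{neighbors} if one is obtained by blanking one record of the other. This is the fixed-length form of add/remove adjacency. Let $D_\alpha(p\|q):=\frac1{\alpha-1}\log\E_q[(p/q)^\alpha]$.

\begin{definition}[Privacy budget]
For $\omega>1$, a mechanism is \emph{$(\rho,\omega)$-private} if, for every analyst and all neighbors $X,X'$, the transcripts satisfy $D_\alpha(\cM(X)\|\cM(X'))\le\rho\alpha$ for all $\alpha\in(1,\omega]$. Let $\rho^*(n,k,\omega,\beta)$ be the infimum of those $\rho$ for which every finite universe admits a $\beta$-accurate $(\rho,\omega)$-private mechanism.
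\end{definition}

This is truncated concentrated DP \citep{bdrs}. Letting $\alpha\downarrow1$ shows that it implies $\KL(\cM(X)\|\cM(X'))\le\rho$. By \citet[Proposition~3]{mironov}, it also implies $(\epsilon,\delta)$-DP for
\begin{equation}\label{eq:convert}
\epsilon=\rho\alpha+\frac{\log(1/\delta)}{\alpha-1},\qquad 1<\alpha\le\omega.
\end{equation}

\textbf{Ternary Divergence and Subsampling.} The ternary $\chi^2$-divergence of \citet{wbk} is
\[
D_{\chi^2}(p,q\|r):=\sum_y\frac{(p(y)-q(y))^2}{r(y)},\qquad 0/0:=0 .
\]
They prove that subsampling at rate $\gamma$ multiplies its maximum over mutually adjacent datasets by at most $\gamma^2$, and suggest that it is the natural quantity for understanding subsampling. Our complexity measure is an averaged version, scaled so that subsampling leaves it unchanged.

\textbf{Individual and Per-Instance Accounting.} The filter of \citet{fz} drops a record once its own budget is spent. Its charges must be valid whatever the other records are, so it cannot use the per-instance losses of \citet{wang}. A filter for those losses is posed as an open problem by \citet[Section~3.2.4]{cummings}. \citet{rw} show how to publish per-instance losses privately for objective perturbation. Our accountant combines their idea of publishing the losses with the supermartingale argument of \citet{fz}.

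\textbf{Fingerprinting Capacity.} The closest precedent for our formula is the mutual information game for fingerprinting codes \citep{moulin,at}. \citet{hm} and \citet{bs} solve its large-coalition limit under the marking assumption, where the payoff becomes the trace of a Fisher information matrix. That payoff is the one-stratum case of Definition~\ref{def:C}. Those works bound the information about a random user under a product distribution. They do not give differentially private mechanisms, and one stratum is not enough for our problem (Section~\ref{sec:examples}).

\textbf{Other Related Work.} Optimal composition theorems and refined accountants analyze given mechanisms or given privacy parameters \citep{kov,zw,drs,bok}. Optimal constants have been studied within classes of additive noise \citep{dsz,cactus,schrodinger}, and bounded noise improves the maximum error over many queries \citep{dk}. Our statement is modeled on the equality of information and amortized communication \citep{br}. The lower bound uses the embedding argument of \citet{bjks} and, as in \citet{braverman}, a minimax step to remove the prior. The upper bound uses the exponential potential of online load balancing \citep{aspnes}.

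\section{Our Results}

We first state the characterization. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:acct} presents the accountant behind the upper bound. The remaining proofs are in the appendices.

\subsection{The Optimal Budget}

The complexity of a task is the value of a game about one query. An adversary divides the population into strata and says how much the privacy of each stratum counts. The designer then chooses a rule that sees a sample labeled by stratum.

A \emph{design} is a finite set $G$ of strata with masses $\lambda_g>0$ and weights $a_g>0$ such that $\sum_g\lambda_g=\sum_g\lambda_ga_g=1$. A \emph{state} is a tuple $s=(s_g)\in\Delta(\cV)^G$, and its pooled histogram is $\bar s:=\sum_g\lambda_gs_g$. A \emph{rule} is a symmetric map $A:(G\times\cV)^m\to\Delta(\cY)$, for any $m\ge1$.

Feed the rule i.i.d.\ pairs $(g,v)$ with $g\sim\lambda$ and $v\sim s_g$. Let $q_s$ be the law of its answer, and let $q_s^{g,v}$ be that law when the first pair is fixed to $(g,v)$. Put $q_s^g:=\E_{v\sim s_g}q_s^{g,v}$. The \emph{risk} of $A$ is $\sup_s\E_{y\sim q_s}\ell(\bar s,y)$.

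\begin{definition}[Ternary complexity]\label{def:C}
Let
\[
\zeta_g(A,s)^2:=\frac{m^2}{2}\,\E_{v,v'\sim s_g}D_{\chi^2}\big(q_s^{g,v},q_s^{g,v'}\,\|\,q_s\big)
=m^2\sum_y\frac{\Var_{v\sim s_g}\big(q_s^{g,v}(y)\big)}{q_s(y)},
\]
where $v,v'$ are independent. The \emph{cost} of $A$ is $\sup_s\sum_g\lambda_ga_g\,\zeta_g(A,s)^2$. Let $V_{\lambda,a}(\beta)$ be the infimum of the costs of rules with risk at most $\beta$, and define
\[
C(\beta)^2:=\sup_{\text{designs }(\lambda,a)}V_{\lambda,a}(\beta).
\]
\end{definition}

This definition involves neither $n$ nor $k$, and the rules need not be private.

\begin{theorem}[Optimal budget for many queries]\label{thm:main}
Fix a task and $\beta>\beta_0$. Then $C(\beta)<\infty$, and whenever $n\to\infty$, $k\to\infty$ and $1<\omega=o(n)$,
\[
\rho^*(n,k,\omega,\beta)=\big(C(\beta)^2+o(1)\big)\frac{k}{2n^2}.
\]
\end{theorem}

For fixed $\rho$ and $\omega$, the number of records needed is therefore $(C(\beta)+o(1))\sqrt{k/(2\rho)}$. We make some remarks before describing the proof.

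\textbf{Invariance under Subsampling.} Write $\partial_{g,v}$ for the derivative as $s_g$ moves in the direction $\mathbf 1_v-s_g$, where $\mathbf 1_v$ is the point mass at $v$. Differentiating the product measure and using the symmetry of $A$ gives
\begin{equation}\label{eq:deriv}
\partial_{g,v}\,q_s=m\lambda_g\,(q_s^{g,v}-q_s^g).
\end{equation}
Hence the cost depends only on the map $s\mapsto q_s$. Giving a rule a larger sample and letting it subsample changes neither its cost nor its risk. In this averaged form, the ternary subsampling lemma of \citet{wbk} is an equality. It yields the following facts, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
The function $C^2$ is finite, convex and continuous on $(\beta_0,\infty)$. Replacing the answer of a rule by a uniform one with probability $\eta$ increases its risk by at most $\eta$ and does not increase its cost.
\end{lemma}

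\textbf{Approximate DP.} The characterization extends to $(\epsilon,\delta)$-DP with a loss that does not depend on the task. The proof is in Appendix~\ref{app:approx}.

\begin{corollary}\label{cor:approx}
Fix $\epsilon,c>0$ and $\beta>\beta_0$. Let $k\to\infty$ with $\log k=o(\log(1/\delta))$ and $\log(1/\delta)=o(k)$, and let $n=\lceil c\sqrt{k\log(1/\delta)}/\epsilon\rceil$. For large $k$, every finite universe admits a $\beta$-accurate $(\epsilon,\delta)$-DP mechanism if $c>\sqrt2\,C(\beta)$, and the universe $\cV^k$ admits none if $c<C(\beta)/\sqrt2$.
\end{corollary}

\textbf{Replacing a Record.} The lower bound also holds under replace-one adjacency. For the upper bound, a replacement consists of two neighboring steps, and H\"older's inequality gives
\[
D_\alpha(p\|q)\le\tfrac{2\alpha}{2\alpha-1}D_{2\alpha-1}(p\|r)+D_{2\alpha}(r\|q)
\]
\citep{zcdp}. So the replace-one budget is at most $4\rho^*(n,k,2\omega,\beta)$. In that model we determine the number of records within a factor of $2$.

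\textbf{Proof Idea.} For the lower bound, the information about one record is shared among $k$ queries, so some query reveals at most $\rho/k$. A minimax argument turns this into a single rule that reveals little at every state. For the upper bound, we group records by how much privacy they have spent and give exponentially larger weights to those that have spent more. This is a design, and we answer with a nearly optimal rule for it. A potential argument shows that few records exhaust their budgets. The amount a record spends depends on the other records, which is why a new accountant is needed.

\subsection{A Lower Bound for Every Mechanism}\label{sec:lower}

Say that $\cM$ \emph{leaks at most $\rho$} if $I(X_i;\cM(X))\le\rho$ for every $i$, every fixed choice of the other records, and every law of $X_i$ on $\cX$. This is mutual information privacy \citep{cy}. We have $I(X_i;\cM(X))\le\E\,\KL(\cM(X)\|r)$ for any law $r$. Taking $r$ to be the output law with record $i$ blanked, or replaced by a fixed record, shows that a $(\rho,\omega)$-private mechanism leaks at most $\rho$.

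\begin{proposition}\label{prop:lower}
Fix $\beta>\beta_0$, let $n\to\infty$, and let $k\ge1$ and $\rho$ depend arbitrarily on $n$. Suppose $\cM:(\cV^k)^n\to\cY^k$ answers the $k$ coordinate queries with accuracy $\beta+o(1)$ and leaks at most $\rho$. Then $\liminf 2n^2\rho/k\ge C(\beta)^2$.
\end{proposition}

\begin{proof}
Put $\theta:=\rho/k$. Passing to a subsequence, we may assume that $n^2\theta$ converges to a finite limit. We may also assume that $\cM$ is symmetric, since permuting the input at random preserves accuracy and, by convexity, the leakage bound.

Fix a design and $\eta\in(0,1)$. Let $\cA$ be the set of rules with $m=n$, risk at most $\beta+2\eta$, and all answer probabilities at least $\eta/|\cY|$. This set is convex and compact. On it, the function
\[
J(A,s):=\sum_g\lambda_ga_g\,\E_{v\sim s_g}\KL(q_s^{g,v}\|q_s^g)
\]
is jointly continuous, and convex in $A$.

\emph{Step 1: a rule for each prior.} Let $\pi$ be a distribution on states. Draw $S=(s^1,\dots,s^k)$ i.i.d.\ from $\pi$ and labels $g_1,\dots,g_n$ i.i.d.\ from $\lambda$. Given these, draw the entries $X_{ij}\sim s^j_{g_i}$ independently, and let $y=\cM(X)$.

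Define a rule $A_j$ as follows. On input $(g_i,v_i)_{i\le n}$, it uses $(v_i)$ as column $j$, generates the other columns as above, and runs $\cM$. It returns $y_j$ with probability $1-\eta$ and a uniform answer otherwise. At any state $s$, the histogram of column $j$ is within $O(n^{-1/2})$ of $\bar s$ in expectation. Uniform continuity of $\ell$ therefore gives $A_j\in\cA$ for large $n$, uniformly in $\pi$ and $j$.

Given $S$ and $g_1=g$, the entries of $X_1$ are independent of each other and of the other records. Also, $X_{1j}$ is independent of the other states given $s^j$ and $g_1$. Hence
\[
\sum_jI(X_{1j};y_j\mid s^j,g_1=g)\le\sum_jI(X_{1j};y\mid S,g_1=g)\le I(X_1;y\mid S,g_1=g)\le\rho .
\]
Multiply by $\lambda_ga_g$ and sum over $g$. By data processing, $\sum_j\E_{s\sim\pi}J(A_j,s)\le\rho$. Thus $\min_{A\in\cA}\E_\pi J(A,s)\le\theta$ for every $\pi$.

\emph{Step 2: one rule for all states.} The payoff $\E_\pi J(A,s)$ is continuous, convex in $A$ and linear in $\pi$, and both range over compact convex sets. By the minimax theorem \citep{sion}, some $A\in\cA$ satisfies
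\begin{equation}\label{eq:J}
J(A,s)\le\theta\qquad\text{for every state }s.
\end{equation}

\emph{Step 3: no value has large influence.} Fix $s,g,v,v'$ and an answer $y$, and let $u:=|q_s^{g,v}(y)-q_s^{g,v'}(y)|$. Put $t:=u/(8n)$, and obtain $s'$ from $s$ by replacing $s_g$ with $(1-2t)s_g+t\mathbf 1_v+t\mathbf 1_{v'}$. Coupling the samples shows that each of the two probabilities changes by at most $2tn=u/4$. At $s'$ they thus differ by at least $u/2$, and one of them is at distance at least $u/4$ from $q^g_{s'}(y)$. Pinsker's inequality and \eqref{eq:J} give
\[
\theta\ge\lambda_ga_g\cdot t\cdot 2(u/4)^2=\frac{\lambda_ga_g\,u^3}{64\,n}.
\]
Since $\theta=O(n^{-2})$, it follows that $|q_s^{g,v}(y)-q_s^g(y)|=O(n^{-1/3})$ uniformly.

\emph{Step 4: from information to the ternary divergence.} For a function $F\in[0,1]$ of independent variables $Z_i$, orthogonality gives $\sum_i\Var(\E[F\mid Z_i])\le\Var(F)\le1/4$. Apply this to the probability that $A$ answers $y$. By symmetry, $\lambda_g(q_s^g(y)-q_s(y))^2\le1/(4n)$. Since $q_s(y)\ge\eta/|\cY|$, this and Step~3 imply, uniformly,
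\[
\max\{q_s^{g,v}(y),q_s^g(y)\}\le(1+o(1))\,q_s(y).
\]
Taylor's theorem gives $\KL(p\|r)\ge\sum_y\frac{(p(y)-r(y))^2}{2\max\{p(y),r(y)\}}$. Therefore
\[
\sum_g\lambda_ga_g\,\zeta_g(A,s)^2\le(2+o(1))\,n^2J(A,s)\le(2+o(1))\,n^2\theta
\]
for all $s$. Hence $V_{\lambda,a}(\beta+2\eta)\le\lim2n^2\theta$. Take the supremum over designs, and then let $\eta\to0$ using Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Per-Instance Moments Accountant}\label{sec:acct}

If records were dropped according to their true per-instance losses, the presence of one record could change which others are dropped. We avoid this by charging each record a \emph{public} random price whose mean is its per-instance loss. Each price can be very noisy, and hence cheap to release, because only sums of many prices matter.

Let $\cZ$ be a finite set of \emph{tags}. A \emph{channel} is a smooth map $Q$ from $[0,1]^{\cZ}$ to strictly positive distributions on a finite set. Its \emph{charge} to tag $z$ at $h$ is
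\[
c_Q(h,z):=\sum_y\frac{(\partial Q_y(h)/\partial h_z)^2}{Q_y(h)} .
\]
Fix a finite family $\cQ$ of channels and $\eta>0$. Let $K$ bound their charges and the absolute values of the first derivatives of their charges. Choose $R>K$ with
\begin{equation}\label{eq:R}
|\cZ|K^2/(R^2-K^2)\le\eta .
\end{equation}

\textbf{The Protocol.} In step $j\le k$, the transcript so far, including the current query, determines a channel $Q\in\cQ$ and a map $z_j:\cX\to\cZ\cup\{\bot\}$. Blank records and records mapped to $\bot$ sit out. Let $h_z$ be the number of records with tag $z$, divided by $n$. The protocol publishes, independently,
\begin{itemize}
\item an answer $y_j\sim Q(h)$, and
\item for each $z\in\cZ$, a price $p_j(z)\in\{-R,R\}$ with mean $c_Q(h,z)$.
\end{itemize}
The \emph{bill} of $x\in\cX$ after step $j$ is $b_j(x):=\frac1k\sum_{l\le j}p_l(z_l(x))$, where $p_l(\bot):=0$. It is a function of $x$ and the transcript, whether or not $x$ is in the dataset.

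Between steps, the protocol may take a total of $T$ \emph{censuses}. A census takes disjoint subsets of $\cX$ determined by the transcript. For each subset it publishes the number of records in it, divided by $n$, plus independent $N(0,\sigma^2)$ noise.

\begin{proposition}\label{prop:acct}
Fix $\cQ,\eta,R,T,\sigma$ and $B$. Suppose the tags are chosen so that $b_k(x)\le B$ for every $x$ and every transcript. As $n,k\to\infty$ with $\omega=o(n)$, the protocol is $(\rho,\omega)$-private with $\rho=(B+\eta+o(1))k/(2n^2)$.
\end{proposition}

The proof is in Appendix~\ref{app:acct}. Appendix~\ref{app:upper} chooses the tags and channels and completes the proof of Theorem~\ref{thm:main}.

\section{Examples and Discussion}\label{sec:examples}

We now evaluate the optimum for decision problems. Let $H_0,H_1\subset\Delta(\cV)$ be disjoint nonempty compact sets, let $\cY=\{0,1\}$, and let $\ell(P,y)$ be the indicator of $P\in H_{1-y}$. The Fisher--Rao distance is $d(P,P'):=2\arccos\sum_v\sqrt{P(v)P'(v)}$. Its convex envelope is
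\[
D(P,P'):=\inf\Big\{\sum_g\lambda_g\,d(s_g,s_g')\ :\ \bar s=P,\ \bar s'=P'\Big\},
\]
where the infimum is over all finite $G$, masses $\lambda$ and states $s,s'$. We extend $D$ and $\TV$ to sets by taking infima.

\begin{theorem}[Decision problems]\label{thm:decision}
For $0<\beta<1/2$,
\[
C(\beta)=\frac{2\arcsin(1-2\beta)}{D(H_0,H_1)} .
\]
With $\tau:=\TV(H_0,H_1)$, we have $2\arcsin\tau\le D(H_0,H_1)\le\pi\tau$. If each $H_y$ is the closure of its interior in $\Delta(\cV)$, then the conclusion of Theorem~\ref{thm:main} holds for this discontinuous loss.
\end{theorem}

\textbf{Threshold Queries.} Let $\cV=\{0,1\}$ and $0<\tau<1$, with $H_0=\{P(1)\le\frac{1-\tau}2\}$ and $H_1=\{P(1)\ge\frac{1+\tau}2\}$. The two endpoints are at Fisher--Rao distance $2\arcsin\tau$. So $D(H_0,H_1)=2\arcsin\tau$, which gives the formula in the introduction. No choice of single-query mechanism or accountant reaches this value by plain composition.

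\begin{proposition}\label{prop:indep}
Suppose threshold queries are answered by independent runs of one mechanism, which sees only the values of the current query. If the result is $\beta$-accurate and $(\rho,\omega)$-private, with $0<\beta<1/2$, then as $n\to\infty$,
\[
2n^2\rho/k\ge\big(\arcsin(1-2\beta)/\tau\big)^2-o(1).
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:decision}. Table~\ref{tab} also includes the Gaussian mechanism applied to the centered count and followed by a threshold. Its constant is $(\Phi^{-1}(1-\beta)/\tau)^2$, where $\Phi$ is the standard normal distribution function.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\tau$&$\beta$&Gaussian mechanism&Independent runs (lower bound)&Optimum $C^2$\\
\midrule
0.5&0.1&6.57&3.44&3.14\\
0.5&0.01&21.65&7.51&6.85\\
0.9&0.1&2.03&1.06&0.69\\
0.9&0.01&6.68&2.32&1.50\\
\bottomrule
\end{tabular}
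\caption{Limiting values of $2n^2\rho/k$ for threshold queries, computed from the formulas above.}\label{tab}
\end{table}

As $\tau\to1$ and $\beta\to0$, the task approaches the marking assumption and $C\to1$. The budget per query then becomes $1/(2n^2)$, which is the asymptotic binary fingerprinting capacity in nats \citep{hm}. In this limit, protecting every record of every dataset costs no more than limiting the information about a random record.

\textbf{The Need for Strata.} Let $H_0=\{P(1)\le\tau\}$ and $H_1=\{P(1)\ge2\tau\}$ with $\tau$ small. Their Fisher--Rao distance has order $\sqrt\tau$, whereas $D$ has order $\tau$. By \eqref{eq:Vdist} below, the one-stratum design underestimates the budget by a factor of order $1/\tau$.

\section{Conclusion}

We have identified the asymptotically optimal R\'enyi privacy budget for many queries of any finite type with a continuous loss. The answer gives an operational meaning to the ternary $\chi^2$-divergence. Subsampled mechanisms attain it when the sample is stratified by past privacy spending and the losses are accounted per instance.

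Several questions remain open. We do not know the exact constant for replace-one adjacency, for $(\epsilon,\delta)$-DP, or for $\omega=\infty$. We have not obtained useful rates of convergence, or an efficient way to compute $C$ for general tasks. We also do not know whether the advantage over plain composition is bounded by a universal constant.

\begin{thebibliography}{99}\small
\bibitem[Abadi et~al.(2016)]{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and L.~Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem[Alghamdi et~al.(2022)]{cactus} W.~Alghamdi et al. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. \emph{ISIT}, 2022.
\bibitem[Alghamdi et~al.(2023)]{schrodinger} W.~Alghamdi et al. Schr\"odinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. \emph{ISIT}, 2023.
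\bibitem[Amiri and Tardos(2009)]{at} E.~Amiri and G.~Tardos. High rate fingerprinting codes and the fingerprinting capacity. \emph{SODA}, 2009.
\bibitem[Aspnes et~al.(1997)]{aspnes} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 1997.
\bibitem[Bar-Yossef et~al.(2004)]{bjks} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.
\bibitem[Boesten and \v{S}kori\'c(2011)]{bs} D.~Boesten and B.~\v{S}kori\'c. Asymptotic fingerprinting capacity for non-binary alphabets. arXiv:1102.0445, 2011.
\bibitem[Bok(2026)]{bok} J.~Bok. Can R\'enyi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
\bibitem[Braverman(2012)]{braverman} M.~Braverman. Interactive information complexity. \emph{STOC}, 2012.
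\bibitem[Braverman and Rao(2011)]{br} M.~Braverman and A.~Rao. Information equals amortized communication. \emph{FOCS}, 2011.
\bibitem[Bun et~al.(2018)]{bdrs} M.~Bun, C.~Dwork, G.~Rothblum and T.~Steinke. Composable and versatile privacy via truncated CDP. \emph{STOC}, 2018.
\bibitem[Bun and Steinke(2016)]{zcdp} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[Bun et~al.(2014)]{buv} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Cuff and Yu(2016)]{cy} P.~Cuff and L.~Yu. Differential privacy as a mutual information constraint. \emph{CCS}, 2016.
\bibitem[Cummings et~al.(2023)]{cummings} R.~Cummings et al. Advancing differential privacy: Where we are now and future directions for real-world deployment. arXiv:2304.06929, 2023.
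\bibitem[Dagan and Kur(2022)]{dk} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.
\bibitem[Dong et~al.(2022)]{drs} J.~Dong, A.~Roth and W.~Su. Gaussian differential privacy. \emph{JRSS B}, 2022.
\bibitem[Dong et~al.(2021)]{dsz} J.~Dong, W.~Su and L.~Zhang. A central limit theorem for differentially private query answering. \emph{NeurIPS}, 2021.
\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Feldman and Zrnic(2021)]{fz} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.
\bibitem[Huang and Moulin(2010)]{hm} Y.-W. Huang and P.~Moulin. Maximin optimality of the arcsine fingerprinting distribution and the interleaving attack for large coalitions. \emph{WIFS}, 2010.
\bibitem[Kairouz et~al.(2015)]{kov} P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
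\bibitem[Mironov(2017)]{mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[Moulin(2008)]{moulin} P.~Moulin. Universal fingerprinting: Capacity and random-coding exponents. \emph{ISIT}, 2008.
\bibitem[Redberg and Wang(2021)]{rw} R.~Redberg and Y.-X. Wang. Privately publishable per-instance privacy. \emph{NeurIPS}, 2021.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem[Steinke and Ullman(2016)]{su} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 2016.
\bibitem[Wang(2019)]{wang} Y.-X. Wang. Per-instance differential privacy. \emph{J. Privacy and Confidentiality}, 2019.
\bibitem[Wang et~al.(2018)]{wbk} Y.-X. Wang, B.~Balle and S.~Kasiviswanathan. Subsampled R\'enyi differential privacy and analytical moments accountant. arXiv:1808.00087, 2018.
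\bibitem[Zhu and Wang(2019)]{zw} Y.~Zhu and Y.-X. Wang. Poisson subsampled R\'enyi differential privacy. \emph{ICML}, 2019.
\end{thebibliography}

\appendix

\section{Proofs for Section 3}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Two rules can be given a common sample size by subsampling, which changes neither risk nor cost by \eqref{eq:deriv}. For a common sample size, risk is convex in the rule. So is cost, because $(u,r)\mapsto u^2/r$ is jointly convex. Hence each $V_{\lambda,a}$ is convex, and so is their supremum $C^2$. The uniform rule has cost $0$ and risk at most $1$, which proves the claim about mixing.

Now let $\beta>\beta_0$. Consider the rule that ignores the labels, minimizes the loss at the sample histogram, and is then mixed with a uniform answer with probability $\eta$. By uniform continuity of $\ell$, its risk is at most $\beta$ for some $m$ and $\eta>0$ that do not depend on the design. Its cost is at most $m^2|\cY|/\eta$. So $C^2$ is finite on $(\beta_0,\infty)$, and a finite convex function on an open interval is continuous. \qed

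\subsection{Proof of Proposition~\ref{prop:acct}}\label{app:acct}

We first relate charges to R\'enyi divergences. Put $\kappa:=\alpha(\alpha-1)/(2n^2)$. All error terms in this proof are uniform over $1<\alpha\le\omega$, and in particular $\kappa=o(1)$.

\begin{lemma}\label{lem:local}
Let $Q$ be a fixed channel. If $h,h'\in[0,1]^{\cZ}$ differ only in coordinate $z$, and by $1/n$, then uniformly
\[
\sum_yQ_y(h)^\alpha Q_y(h')^{1-\alpha}\le\exp\big(\kappa\,(c_Q(h,z)+o(1))\big).
\]
\end{lemma}

\begin{proof}
Let $u_y:=Q_y(h)/Q_y(h')-1$, which is $O(1/n)$ by compactness. Since $\omega=o(n)$, Taylor's theorem gives
\[
(1+u_y)^\alpha\le1+\alpha u_y+(1+o(1))\tfrac{\alpha(\alpha-1)}2u_y^2 .
\]
Average with respect to $Q(h')$. The mean of $u_y$ is zero, and the mean of $u_y^2$ is $(c_Q(h,z)+o(1))/n^2$.
\end{proof}

Let $X,X'$ be neighbors, in either order, and let $x$ be the record that is blanked in one of them. Fix the analyst's coins. Given the transcript, every other record has the same tag under $X$ and $X'$. Let $L$ be the likelihood ratio of the transcript so far, under $X$ against $X'$, and let $b(x)$ be the current bill of $x$. We follow
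\[
W:=L^\alpha\exp(-\kappa k\,b(x))
\]
when the protocol runs on $X'$. Initially $W=1$.

If $x$ sits out a step, the two histograms agree and $W$ does not change. Otherwise $x$ has a tag $z$, and the histograms $h,h'$ are as in Lemma~\ref{lem:local}. Write $c:=c_Q(h,z)$, and let $\Pi(h)$ be the law of the price list. In conditional expectation, $W$ is multiplied by
\begin{equation}\label{eq:factor}
\Big(\sum_yQ_y(h)^\alpha Q_y(h')^{1-\alpha}\Big)\Big(\sum_p\Pi_p(h)^\alpha\Pi_p(h')^{1-\alpha}\Big)\ \widetilde\E\,e^{-\kappa p(z)},
\end{equation}
where $\widetilde\E$ refers to the law proportional to $\Pi_p(h)^\alpha\Pi_p(h')^{1-\alpha}$.

By Lemma~\ref{lem:local}, the first factor is at most $e^{\kappa(c+o(1))}$. The map $\Pi$ is itself a channel, and by independence of the prices and \eqref{eq:R},
\[
c_\Pi(h,z)=\sum_{z'\in\cZ}\frac{(\partial c_Q(h,z')/\partial h_z)^2}{R^2-c_Q(h,z')^2}\le\eta .
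\]
So the second factor is at most $e^{\kappa(\eta+o(1))}$. For the third, $(\Pi_p(h)/\Pi_p(h'))^{\alpha-1}=1+o(1)$ uniformly in $p$, so $\widetilde\E\,p(z)=c+o(1)$. Hoeffding's lemma then gives
\[
\widetilde\E\,e^{-\kappa p(z)}\le\exp\big(-\kappa(c+o(1))+\kappa^2R^2/2\big)=e^{\kappa(-c+o(1))}.
\]
The terms in $c$ cancel, and \eqref{eq:factor} is at most $e^{\kappa(\eta+o(1))}$.

A census is a Gaussian mechanism with sensitivity $1/n$, so it contributes a factor of at most $e^{\kappa/\sigma^2}$. At the end, therefore, $\E W\le\exp(\kappa(\eta k+o(k)+T/\sigma^2))$. Since $b_k(x)\le B$ always, $\E L^\alpha\le\exp(\kappa k(B+\eta+o(1)))$. Take logarithms and divide by $\alpha-1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

Finiteness is Lemma~\ref{lem:basic} and the lower bound is Proposition~\ref{prop:lower}. The upper bound has four parts.

\textbf{Part 1: The Mechanism.} Fix $\beta_1\in(\beta_0,\beta)$, a number $V>C(\beta_1)^2$, and $\eta\in(0,1/10)$. Set
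\[
\Lambda:=\frac{1+\eta}{(1-\eta)(1-4\eta)},\qquad V':=e^{5\eta}\Lambda^2V,\qquad B:=V'+2\eta,
\]
\[
\nu:=\frac{\log(1/\eta)}\eta,\qquad w:=\frac\eta\nu\le\eta,\qquad G:=\{0,\dots,\lfloor B/w\rfloor\},\qquad \xi:=\frac{\eta^2}{|G|}.
\]
The tags are $\cZ:=G\times\cV$. We define one channel for each vector $\hat\mu$ in the finite grid $(\xi\mathbb Z\cap[0,2])^G$. Let $G':=\{g:\hat\mu_g\ge\eta/|G|\}$. If $G'$ is empty, the channel is constantly uniform. Otherwise consider the design on $G'$ given by
\[
\lambda_g:=\frac{\hat\mu_g}{\sum_{g'\in G'}\hat\mu_{g'}},\qquad a_g:=\frac{e^{\eta g}}{\sum_{g'\in G'}\lambda_{g'}e^{\eta g'}} .
\]
By Lemma~\ref{lem:basic}, there is a rule $A$ for it with positive answer probabilities, risk at most $\beta_1+\eta$ and cost at most $V$.

For $h\in[0,1]^{\cZ}$, let $|h_g|:=\sum_vh_{(g,v)}$ and $s_g(h):=h_{(g,\cdot)}/|h_g|$. Choose a smooth $\psi(h)\in[0,1]$ that equals $1$ when $|h_g|\ge\hat\mu_g/2$ for all $g\in G'$, and equals $0$ when $|h_g|\le\hat\mu_g/4$ for some $g\in G'$. The channel is
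\[
Q^{\hat\mu}(h):=\psi(h)\,q_{s(h)}+(1-\psi(h))\cdot\mathrm{Unif}(\cY).
\]
Where $\psi=1$, this channel draws $m$ records with replacement by stratified sampling and applies $A$.

These channels form the family $\cQ$, which determines $K$. Next choose $R$ as in \eqref{eq:R}, and then an integer $T\ge2R/w$. Finally choose $\sigma>0$ so that $T|G|$ independent $N(0,\sigma^2)$ variables all lie in $[-\xi/2,\xi/2]$ with probability at least $1-\eta$. None of these choices depends on $n$, $k$ or $\cX$.

Divide the queries into $T$ consecutive epochs of length at most $2k/T$. Each epoch proceeds as follows.
\begin{enumerate}
\item A record whose current bill $b$ is at most $B$ gets the \emph{level} $\lfloor\max\{b,0\}/w\rfloor\in G$ for the whole epoch. Other records get no level.
\item Let $\mu_g$ be the number of records at level $g$, divided by $n$. Take a census of the levels, and round it to the nearest grid vector $\hat\mu$.
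\item For each query $f$ in the epoch, give the tag $(g,f(x))$ to each record $x$ whose level $g$ lies in $G'$. All other records sit out. Run one step of the protocol with $Q^{\hat\mu}$.
\end{enumerate}

\textbf{Part 2: Privacy.} A record takes part in an epoch only if its bill starts at or below $B$. So no bill ever exceeds $B+2R/T\le B+\eta$. By Proposition~\ref{prop:acct}, the mechanism is $(\rho,\omega)$-private with
\begin{equation}\label{eq:rho}
2n^2\rho/k=V'+4\eta+o(1).
\end{equation}

\textbf{Part 3: Few Records Sit Out.} Fix an analyst and a dataset without blanks. Let $b_i$ be the bill of record $i$. Let $t_i\in[0,K]$ be the same sum with each price replaced by its conditional mean, the true charge. Then $b_i-t_i$ is a martingale with second moment at most $R^2/k$. Call record $i$ \emph{deviant} if $|b_i-t_i|>w$. At any fixed time, the expected fraction of deviant records is at most $R^2/(kw^2)$.

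Call an epoch \emph{good} if, at its start and at the start of every earlier epoch, the deviant fraction is at most $k^{-1/2}$ and $|\hat\mu_g-\mu_g|\le\xi$ for all $g$. By Markov's inequality and the choice of $\sigma$, all epochs are good with probability at least $1-\eta-o(1)$.

Let $\Psi:=\frac1n\sum_ie^{\nu t_i}\ge1$. We claim that for large $k$, at the start of a good epoch preceded by $j$ queries,
\begin{equation}\label{eq:pot}
\Psi\le\exp(\nu V'j/k).
\end{equation}
This holds for the first epoch. Assume it at the start of a good epoch. In what follows, $t_i$, $\Psi$ and deviance refer to that moment.

By \eqref{eq:pot}, the fraction of records with $t_i>V'+\eta$ is at most $e^{-\nu\eta}=\eta$. So the fraction without a level is at most $\eta+k^{-1/2}\le2\eta$. The levels outside $G'$ hold a fraction of at most $\eta+|G|\xi\le2\eta$. Hence $\sum_{g\in G'}\mu_g\ge1-4\eta$. For $g\in G'$ we also have $|\mu_g-\hat\mu_g|\le\eta\hat\mu_g$. Together these give
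\begin{equation}\label{eq:mass}
\lambda_g\le\Lambda\mu_g\qquad(g\in G'),
\end{equation}
and they show that $\psi=1$ near the histogram $h$ of every query in the epoch.

Consider one such query. Let $s=s(h)$, and let $c_i$ be the true charge of record $i$, which is $0$ if it sits out. Since $\partial s_g/\partial h_{(g,v)}=(\mathbf 1_v-s_g)/\mu_g$, identity \eqref{eq:deriv} gives
\[
\frac{\partial Q^{\hat\mu}}{\partial h_{(g,v)}}=\frac{\lambda_g}{\mu_g}\,m\,(q_s^{g,v}-q_s^g).
\]
So the average of $c_i$ over level $g\in G'$ is $(\lambda_g/\mu_g)^2\zeta_g(A,s)^2$. A record at level $g$ that is not deviant has $\eta(g-1)\le\nu t_i\le\eta(g+2)$. Deviant records contribute $o(1)$ to the sums below, because all summands are bounded by constants. Therefore
\begin{align*}
\frac1n\sum_ie^{\nu t_i}c_i
&\le e^{2\eta}\Lambda\sum_{g\in G'}\lambda_ge^{\eta g}\zeta_g(A,s)^2+o(1)\\
&\le e^{2\eta}\Lambda V\sum_{g\in G'}\lambda_ge^{\eta g}+o(1)\\
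&\le e^{3\eta}\Lambda^2V\,\Psi+o(1)\ \le\ e^{4\eta}\Lambda^2V\,\Psi .
\end{align*}
The first and third inequalities use \eqref{eq:mass}, and the second uses that $A$ has cost at most $V$.

During the epoch each $t_i$ grows by some $d_i\le2K/T\le w$, so $e^{\nu d_i}\le1+e^\eta\nu d_i$. If the epoch has $k'$ queries, summing the last display over them shows that $\Psi$ is multiplied by at most $1+\nu V'k'/k$. This proves \eqref{eq:pot} for the next epoch. In particular, \eqref{eq:mass} holds in every good epoch.

\textbf{Part 4: Accuracy.} Whether an epoch is good is determined before its queries are answered. In a good epoch, the answer to a query $f$ has conditional law $q_s$, where $s_g$ is the histogram of $f$ on level $g$. By \eqref{eq:mass}, $\bar s\le\Lambda P_f(X)$ coordinatewise, so $\TV(\bar s,P_f(X))\le\Lambda-1$. Thus the expected loss of each answer is at most
\[
\beta_1+2\eta+o(1)+\sup\big\{|\ell(P,y)-\ell(P',y)|:\ y\in\cY,\ \TV(P,P')\le\Lambda-1\big\}.
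\]
This is below $\beta$ when $\eta$ is small and $k$ is large. By \eqref{eq:rho}, $\limsup2n^2\rho^*/k\le V'+4\eta$. Now let $\eta\to0$, then $V\downarrow C(\beta_1)^2$, and finally $\beta_1\uparrow\beta$ using Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}\label{app:approx}

For the upper bound, take $\alpha=\omega=1+2\log(1/\delta)/\epsilon$, which is $o(n)$. By Theorem~\ref{thm:main} and \eqref{eq:convert}, there is a $\beta$-accurate $(\epsilon',\delta)$-DP mechanism with $\epsilon'=\epsilon\,(C(\beta)^2/c^2+1/2+o(1))$. This is below $\epsilon$ for large $k$ when $c>\sqrt2\,C(\beta)$.

For the lower bound we duplicate records, following \citet{su}. Suppose that $\cM$ exists for infinitely many $k$, and keep only its answers to the coordinate queries. Fix $\eta\in(0,1)$, and put
\[
t:=\lfloor(1-\eta)\log(1/\delta)/\epsilon\rfloor,\qquad n':=\lfloor n/t\rfloor\to\infty .
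\]
Let $\cM'$ copy each of its $n'$ records $t$ times, pad with fewer than $t$ fixed records, and run $\cM$. It is $(\beta+o(1))$-accurate. By group privacy it is $(t\epsilon,\delta')$-DP, where $\delta':=te^{t\epsilon}\delta\le t\delta^\eta=o(1/k)$.

Fix all records but one. Let $p_x$ be the output law when that record is $x$, and let $r$ be the law when it is blank. The set $E_x:=\{y:p_x(y)>2e^{t\epsilon}r(y)\}$ satisfies $p_x(E_x)\le p_x(E_x)/2+\delta'$, so $p_x(E_x)\le2\delta'$. For random $x$ and $y\sim p_x$, let $U$ be the indicator of $y\in E_x$. Then
\[
I(x;y)\le H(U)+I(x;y\mid U)\le\log2+2\delta'k\log|\cV|+\log\frac{2e^{t\epsilon}}{1-2\delta'}=t\epsilon+O(1).
\]
Here the case $U=1$ is bounded by the entropy of $x$, and the case $U=0$ by the divergence from $r$. Proposition~\ref{prop:lower} now gives
\[
C(\beta)^2\le\lim\frac{2n'^2\,(t\epsilon+O(1))}{k}=\frac{2c^2}{1-\eta}.
\]
Let $\eta\to0$. \qed

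\section{Proofs for Section 4}\label{app:decision}

\subsection{Proof of Theorem~\ref{thm:decision}}

\textbf{Part 1: Cost as a Lipschitz Constant.} Fix a design, and put $\varphi_\beta:=\arcsin(1-2\beta)$ and $S_y:=\{s:\bar s\in H_y\}$. For a rule, let $\varphi(s):=\arcsin(2q_s(1)-1)$. Its risk is at most $\beta$ exactly when $\varphi\le-\varphi_\beta$ on $S_0$ and $\varphi\ge\varphi_\beta$ on $S_1$. Such a rule has $0<q_s(1)<1$ at interior states, where every sample has positive probability.

The distance $d$ is the geodesic distance of the Fisher metric $\sum_v\mathrm dP(v)^2/P(v)$. In that metric, the squared gradient norm of a function is the variance under $P$ of its partial derivatives. By \eqref{eq:deriv},
\[
\sum_g\lambda_ga_g\,\zeta_g(A,s)^2=\sum_g\frac{a_g}{\lambda_g}\,\E_{v\sim s_g}(\partial_{g,v}\varphi)^2 .
\]
The right side is the squared gradient norm of $\varphi$ in the product metric whose distance is given by
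\[
d_{\lambda,a}(s,s')^2:=\sum_g\frac{\lambda_g}{a_g}\,d(s_g,s_g')^2 .
\]
We claim that
\begin{equation}\label{eq:Vdist}
\sqrt{V_{\lambda,a}(\beta)}=\frac{2\varphi_\beta}{d_{\lambda,a}(S_0,S_1)} .
\end{equation}
The interior of the state space is geodesically convex and dense, and $\varphi$ is continuous. Integrating along geodesics proves ``$\ge$''.

For ``$\le$'', take $0<\beta'<\beta$ and $M:=2\varphi_{\beta'}/d_{\lambda,a}(S_0,S_1)$. The function
\[
\varphi^*(s):=\min\{\varphi_{\beta'},\ -\varphi_{\beta'}+M\,d_{\lambda,a}(s,S_0)\}
\]
is $M$-Lipschitz, equals $-\varphi_{\beta'}$ on $S_0$, and equals $\varphi_{\beta'}$ on $S_1$. Let $\Theta$ mix each $s_g$ with the uniform distribution with weight $\eta$. By data processing, $\Theta$ is $1$-Lipschitz. Its image is a compact subset of the interior, where the metric is smooth and nondegenerate. On that image, mollification approximates $\varphi^*$ within $\eta$ by a smooth function of gradient norm at most $M+\eta$. Composing with $\Theta$ gives a smooth function $\tilde\varphi$ on the closed state space with the same gradient bound, and $\tilde\varphi\to\varphi^*$ uniformly as $\eta\to0$.

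For small $\eta$, the function $F:=(1+\sin\tilde\varphi)/2$ takes values in $(0,1)$, is below $\beta$ on $S_0$, and is above $1-\beta$ on $S_1$. Identify $s$ with the distribution $\lambda_gs_g(v)$, and extend $F$ to a smooth map $\Delta(G\times\cV)\to(0,1)$ by a cutoff as in Appendix~\ref{app:upper}. Let the rule answer $1$ with probability equal to $F$ at the empirical distribution of its $m$ pairs. Then $q_s(1)$ is the Bernstein polynomial of $F$, which converges to $F$ uniformly together with its first derivatives. For large $m$, the rule has risk at most $\beta$ and cost at most $(M+2\eta)^2$. Letting $\eta\to0$ and $\beta'\uparrow\beta$ proves \eqref{eq:Vdist}.

\textbf{Part 2: Optimizing the Design.} For numbers $d_g\ge0$, the Cauchy--Schwarz inequality gives
\[
\inf_{a>0:\ \sum_g\lambda_ga_g=1}\ \sum_g\frac{\lambda_g}{a_g}d_g^2=\Big(\sum_g\lambda_gd_g\Big)^2 .
\]
Thus $\inf_{\lambda,a}d_{\lambda,a}(S_0,S_1)=D(H_0,H_1)$, and the formula for $C$ follows from \eqref{eq:Vdist}.

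The standard inequalities $1-\TV\le\sum_v\sqrt{P(v)P'(v)}\le\sqrt{1-\TV^2}$ imply
\begin{equation}\label{eq:dtv}
2\arcsin\TV(P,P')\le d(P,P')\le\pi\sqrt{\TV(P,P')} .
\end{equation}
The left side is jointly convex, so it is also a lower bound for $D$. For the upper bound on $D$, use one stratum for the common part $\min\{P,P'\}$ and one for the two remainders. The second has mass $\TV(P,P')$ and distance $\pi$.

\textbf{Part 3: The Discontinuous Loss.} We first show that $D$ is uniformly continuous. If $\TV(P,\tilde P)\le\eta$, a maximal coupling gives a Markov kernel that maps $P$ to $\tilde P$ and moves mass at most $\eta$. Apply it to each $s_g$ in a decomposition of $P$. This gives a decomposition $\tilde s$ of $\tilde P$ with $\sum_g\lambda_g\TV(s_g,\tilde s_g)\le\eta$. The triangle inequality for $d$, \eqref{eq:dtv} and Jensen's inequality yield $D(\tilde P,P')\le D(P,P')+\pi\sqrt\eta$.

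Let $H_y^+$ be the closed $\eta$-neighborhood of $H_y$ in total variation. Let $H_y^-$ be the set of points at distance at least $\eta$ from the complement of $H_y$. For small $\eta$, both pairs are disjoint and nonempty. Call their indicator losses $\ell^+$ and $\ell^-$. There are continuous losses $\ell',\ell''$ with
\[
\ell^-\le\ell'\le\ell\le\ell''\le\ell^+,
\]
and both have $\beta_0=0$. Since $\rho^*$ and $C$ are monotone in the loss, Theorem~\ref{thm:main} for $\ell'$ and $\ell''$ places every limit point of $2n^2\rho^*/k$ between the values of $C^2$ for $\ell^-$ and $\ell^+$. Because $D$ is uniformly continuous and each $H_y$ is the closure of its interior, $D(H_0^\pm,H_1^\pm)\to D(H_0,H_1)$ as $\eta\to0$. The two bounds therefore converge to $C(\beta)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:indep}}

Ask the same query $k$ times. Divergences add over independent runs, so the answer laws $p,p'$ of one run on neighboring datasets have KL divergence at most $\theta:=\rho/k$ in both directions. We may assume that $\theta\to0$. We have
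\[
4\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2\le\sum_y(p(y)-p'(y))\log\frac{p(y)}{p'(y)}\le2\theta ,
\]
and hence $d(p,p')=4\arcsin(\|\sqrt p-\sqrt{p'}\|_2/2)\le(1+o(1))\sqrt{2\theta}$.

There are datasets with histograms in $H_0$ and $H_1$ that differ in $\tau n+O(1)$ records, so they are joined by $2\tau n+O(1)$ neighboring steps. By accuracy, their answer laws are at distance at least $2\arcsin(1-2\beta)$. The triangle inequality gives $2\arcsin(1-2\beta)\le(2\tau+o(1))\,n\sqrt{2\theta}$, as claimed. \qed

\end{document}
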